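# Simultaneous Controllability of Reversible Chemical Reactions with One Rate Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several batches of the same mass action reaction start from different compositions, and one rate coefficient, common to all of them, is the only control input. We ask how many batches can be controlled simultaneously in the sense of the Lie algebra rank condition (strong accessibility). The question is answered for reversible, connected reactions of rank $s\ge2$ whose controlled step consumes some species and has none of the consumed species among its products. Let the batches lie in one reaction simplex, and let the rate coefficients be generic. For a first order reaction the largest number is $s+1$. For every other reaction there is no bound: any number of batches is controllable almost everywhere. For generic detailed balanced rate coefficients this holds at every tuple of distinct positive compositions. An almost everywhere result for batches in different simplexes is also given.

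**Keywords:** mass action kinetics, ensemble controllability, Lie algebra, detailed balance

## 1 Introduction

A control action applied to a chemical system often reaches many reaction vessels at once. Droplets or wells under the same lamp, for instance, share the rate coefficient of a photochemical step. It is then natural to ask whether their compositions can still be influenced independently. Linearization at a common equilibrium suggests that they cannot, because the difference of two solutions of a linear system does not depend on the input.

For a single vessel, Farkas [9] studied control by the rate coefficients through linearization. Drexler and Tóth [7] used the Lie algebra of the vector fields of the reaction steps. They proved the rank condition throughout the positive orthant when all rate coefficients are inputs, and they studied consecutive reactions with one input. Temperature and inflow control were treated in [8]. These results concern the values of the Lie algebra at one point. Its values at several points depend on how large the algebra itself is.

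Simultaneous control of finitely many points has been studied outside chemistry. Agrachev and Sarychev [1] proved that a generic pair of smooth vector fields is bracket generating on $N$-tuples of distinct points. Cuchiero, Larsson and Teichmann [6] gave five polynomial fields that work for all $N$. They also proved a genericity theorem for families in which some member generates all polynomial fields. Special pairs of polynomial fields generating very large Lie algebras were found by Beldiev [3] and by Andrist and Arzhantsev [2]. In these works the fields can be designed or freely perturbed. In a reaction the control field is a prescribed monomial times a constant vector, and the drift has only one parameter for each step.

We show that reactions nevertheless have the same property. Consider a reversible, connected reaction of rank $s\ge 2$ whose input is the rate coefficient of a consuming step (Definitions 1 and 2), and take the batches from one reaction simplex. If even one complex contains two or more molecules, then for generic rate coefficients any number of batches satisfies the rank condition almost everywhere. This complex may be arbitrarily far from the controlled step, and the excluded rate coefficients do not depend on the number of batches. For generic detailed balanced coefficients, the rank condition fails at a positive tuple only when two batches coincide.

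Section 2 contains the model and the known facts that we use. In Section 3 the problem is reduced to two conditions on the Lie algebra, by an argument from the classical theory of transitive Lie algebras. Section 4 verifies these conditions for reactions and proves the main results, Theorems 5–7. Examples are given in Section 5, and the scope of the results is discussed in Section 6.

## 2 Reversible reactions and simultaneous controllability

### 2.1 The kinetic differential equation and detailed balance

Consider species $X_1,\dots,X_M$ and distinct reaction steps $\alpha_r\to\beta_r$, $r=1,\dots,R$. The complexes $\alpha_r\ne\beta_r$ are vectors of nonnegative integers, and $|\alpha|$ denotes the sum of the entries of $\alpha$. Put $\gamma_r=\beta_r-\alpha_r$, with entries $\gamma_{mr}$. The mass action equation is

$$\dot x=f(x)=\sum_{r=1}^R k_r g_r(x),\qquad g_r(x)=x^{\alpha_r}\gamma_r,\qquad k_r>0 .$$

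The stoichiometric space is $S=\operatorname{span}\{\gamma_r\}$, and $s=\dim S$ is the rank of the reaction. We fix an affine space $P=x_0+S$ with $x_0>0$. Its set of positive points, the positive reaction simplex, is denoted by $P_+$. Except in Theorem 7, functions and vector fields are restricted to $P$.

Step $r$ **changes** $X_m$ if $\gamma_{mr}\neq0$, and **consumes** it if $\gamma_{mr}<0$.

**Definition 1.** A reaction is **reversible** if the reverse $\bar r$ of each step $r$ is also a step. It is **connected** if each species is changed by some step, and the graph that joins two species whenever a step changes both is connected. It is **first order** if each complex contains at most one molecule, and **nonlinear** otherwise.

In a connected reaction each $x_m$ is a nonconstant affine function on $P$.

**Definition 2.** A step is **consuming** if it consumes at least one species, and no species that it consumes occurs in its product complex.

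Every step with a nonempty reactant complex and no species on both sides is consuming. So are $A+B\to 2B$ and $A+C\to B+C$. The steps $0\to A$, $A\to 2A$ and $2A\to A$ are not.

The coefficients $k$ of a reversible reaction are **detailed balanced** if there is a positive $x^*$ such that

$$v_r:=k_r(x^*)^{\alpha_r}=k_{\bar r}(x^*)^{\beta_r}\quad\text{for all } r. \tag{1}$$

If the vectors $\gamma_r$, taken one from each reversible pair, are linearly independent, then taking logarithms shows that every $k$ is detailed balanced.

**Theorem 1** ([11], [12, Theorem 1.1]). If $k$ is detailed balanced, then $P_+$ contains exactly one equilibrium $x^*$, and it satisfies (1). Every solution starting in $P_+$ exists for all $t\ge0$ and converges to $x^*$.

The first statement is due to Horn and Jackson. The second is the detailed balanced case of the global attractor conjecture; see also Craciun [5]. Its proof in [12] builds on the persistence theorem of [14].

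The detailed balanced coefficients are thus parametrized by the set $\Theta$ of pairs $(x^*,v)$ with $x^*\in P_+$ and $v_r=v_{\bar r}>0$. A property holds for **generic** $k$ if it holds outside the zero set of a nonzero polynomial in $k$. It holds for **generic detailed balanced** $k$ if it holds outside the zero set of a nonzero polynomial on $\Theta$. These polynomials may depend on $P$.

On $S$ we use the inner product $\langle \xi,\eta\rangle=\sum_m\xi_m\eta_m/x_m^*$. By (1), the Jacobian of $f$ at $x^*$ is the self-adjoint operator

$$J=-\sum v_r\,\gamma_r\langle\gamma_r,\cdot\,\rangle , \tag{2}$$

where the sum contains one step from each reversible pair.

### 2.2 The rank condition for several batches

Let the rate coefficient of step 1 be an input $u(t)>0$ with nominal value $k_1$. Write $g=g_1$ and $\gamma=\gamma_1$. Then $N$ batches obey

$$\dot x^{(i)}=f(x^{(i)})+(u(t)-k_1)\,g(x^{(i)}),\qquad i=1,\dots,N. \tag{3}$$

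The Lie bracket is $[X,Y]=(\operatorname{ad}X)Y=Y'X-X'Y$. The derivative of a function $\varphi$ along a field $Y$ is written $Y(\varphi)$, or $\partial_\xi\varphi$ if $Y$ is a constant vector $\xi$. Let $L=\operatorname{Lie}(f,g)$, and let $L_0$ be the ideal of $L$ generated by $g$. Since $L=L_0+\mathbb Rf$, we have $[L,L]\subseteq L_0$.

**Definition 3.** The batches are **controllable** at $(x^{(1)},\dots,x^{(N)})$ if

$$\{(Y(x^{(1)}),\dots,Y(x^{(N)})):Y\in L_0\}=S^N .$$

This is the condition of [7] on the controllability distribution, applied to (3). By the theorem of Sussmann and Jurdjevic [16] it is equivalent to strong accessibility: for every small $T>0$, the tuples reachable at time $T$ form a set with nonempty interior in $P^N$. This remains true if $u$ is confined to any interval of positive length.

We need the following standard property of analytic fields, cf. [13].

**Lemma 1.** Let $X$ be a real or complex analytic vector field with flow $\phi_t$. Let $\mathcal M$ be a linear space of analytic fields with $[X,\mathcal M]\subseteq\mathcal M$. Then $\phi_t$ carries the space of $j$-jets of $\mathcal M$ at $x$ onto the space of $j$-jets of $\mathcal M$ at $\phi_t(x)$.

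*Proof.* For $Y\in\mathcal M$, the $j$-jet of $\phi_t^*Y$ at $x$ is analytic in $t$. Its derivatives at $t=0$ are the jets of the fields $(\operatorname{ad}X)^nY$. Hence it stays in the finite dimensional space of $j$-jets of $\mathcal M$ at $x$. Reversing time gives the other inclusion. ∎

## 3 Simultaneous controllability if the Lie algebra realizes all first derivatives

**Definition 4.** The **linear isotropy algebra** at $x$ is $\mathfrak g_x=\{Y'(x):Y\in L,\ Y(x)=0\}$. We call $L$ **full** at $x$ if $L(x)=S$ and $\mathfrak g_x=\mathfrak{gl}(S)$.

Equivalently, the map $Y\mapsto(Y(x),Y'(x))$ from $L$ to $S\times\mathfrak{gl}(S)$ is onto. The classification of such algebras goes back to Lie, see [15]. We prove the consequence that we need.

**Theorem 2.** Let $s\ge2$, let $L$ be full at a point $x^*$, and let $\dim L>s^2+2s$. Then $x^*$ has a neighborhood $B$ such that, for every $N$, the batches are controllable at every $N$-tuple of distinct points of $B$.

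*Proof.* Choose $E\in L$ with $E(x^*)=0$ and $E'(x^*)$ equal to the identity. There are no resonances, so Poincaré's linearization theorem [4] gives real analytic coordinates $z$, centered at $x^*$, in which $E=\sum z_i\partial_i$. The coordinate change extends to a complex ball, whose real part we take as $B$.

On this ball every $Y\in L$ is a convergent sum $\sum_{d\ge-1}Y_d$, where $Y_d$ is homogeneous of degree $d+1$ and $[E,Y_d]=dY_d$. Let $\mathfrak a_d=\{Y_d:Y\in L\}$. Applying $\prod_{-1\le e<d}(\operatorname{ad}E-e)$ shows that each nonzero element of $\mathfrak a_d$ is the lowest term of an element of $L$. Therefore

$$[\mathfrak a_d,\mathfrak a_e]\subseteq\mathfrak a_{d+e},\qquad \sum_d\dim\mathfrak a_d=\dim L .$$

By fullness, $\mathfrak a_{-1}$ and $\mathfrak a_0$ consist of all constant and all linear fields. So each $\mathfrak a_d$ is a $\mathfrak{gl}_s$-module. For $d\ge1$, the homogeneous fields of degree $d+1$ are the direct sum of two nonisomorphic irreducible modules: the divergence free fields and the radial fields $\varphi E$.

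Suppose that $\mathfrak a_1$ contains only radial fields, and let $Y\in\mathfrak a_2$. All $\partial_iY$ are radial, so $Y=\frac13\sum z_i\partial_iY$ has the form $\varphi E$. But $\partial_iY=(\partial_i\varphi)E+\varphi\partial_i$ is radial only if $\varphi=0$. Thus $\mathfrak a_2=0$, and differentiation gives $\mathfrak a_d=0$ for all $d\ge2$. Then $\dim L\le s+s^2+s$, contrary to the assumption.

Hence $\mathfrak a_1$ contains all divergence free quadratic fields. The field

$$[z_2^2\partial_1,\;z_1^{d+1}\partial_2]=(d+1)z_1^dz_2^2\,\partial_2-2z_1^{d+1}z_2\,\partial_1$$

is nonzero and divergence free. By induction and irreducibility, each $\mathfrak a_d$ contains all divergence free fields of its degree.

Let $p_1,\dots,p_N\in B$ be distinct. Suppose that a linear functional $\omega(Y)=\sum_i\omega_i(Y(p_i))$ vanishes on $L_0$. For $Y\in L$, the function $\sum_de^{dt}\omega(Y_d)$ is analytic on an interval $t<\delta$ with $\delta>0$. For $n\ge1$, its $n$th derivative at $0$ is $\omega((\operatorname{ad}E)^nY)=0$. The function is therefore constant, and $\omega$ vanishes on $\mathfrak a_d$ for all $d\ne0$.

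Take a linear form $\ell$ separating the points $p_i$, and a vector $\xi\in\ker\ell$. For a given $i$, choose a polynomial $\varphi$ in one variable with $\varphi'(0)=0$ and $\varphi(\ell(p_j))=\delta_{ij}$. The field $\varphi(\ell(z))\xi$ is divergence free and has no linear term, so $\omega_i(\xi)=0$. Since $s\ge 2$, the kernels of the separating forms span $\mathbb R^s$. Thus $\omega=0$. ∎

## 4 Simultaneous controllability with one rate coefficient as the input

Throughout this section we assume:

**(A)** The reaction is reversible and connected, $s\ge2$, and step 1 is consuming.

We verify the two hypotheses of Theorem 2 in turn.

### 4.1 The linear isotropy algebra

A vector is cyclic for an operator if its iterates span the space. For a self-adjoint operator this means that the eigenvalues are simple and no eigenvector is orthogonal to the vector.

**Lemma 2.**

1. There is $(x^*,v)\in\Theta$ such that $\gamma$ is cyclic for $J$. This property does not depend on $v_1$.
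2. Let $\gamma$ be cyclic for $J$. Let $K\subset\mathbb R$ be a field containing the coordinates of $x^*$ and the $v_r$ of all pairs other than that of step 1. If $v_1$ is transcendental over $K$, then the characteristic polynomial of $J$ is irreducible over $K(v_1)$.

*Proof.* (1) If steps $r$ and $q$ change a common species, then $\sum_m\gamma_{mr}\gamma_{mq}/x_m$ is not identically zero on $P$. Indeed, if $x_n=cx_m$ on $P$, then $c>0$ and the $n$th term is $c$ times the $m$th, so terms with the same pole cannot cancel. Choose $x^*\in P_+$ at which all these sums are nonzero.

By connectedness, we can now select a basis $w_1=\gamma,w_2,\dots,w_s$ from the step vectors so that $w_j$ is not orthogonal to $S_{j-1}=\operatorname{span}\{w_1,\dots,w_{j-1}\}$ for $j\ge2$. We construct $\varepsilon_j>0$ inductively so that $\gamma$ is cyclic for

$$J_j=-\sum_{i\le j}\varepsilon_iw_i\langle w_i,\cdot\,\rangle\quad\text{on } S_j .$$

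Take $\varepsilon_1=1$. On $S_j$ the operator $J_{j-1}$ has $j-1$ simple negative eigenvalues and the simple eigenvalue $0$. For small $\varepsilon_j$, the eigenvectors of $J_j$ that continue the first $j-1$ eigenvectors are not orthogonal to $\gamma$.

The remaining eigenvalue $\lambda$ of $J_j$ is negative and tends to $0$ with $\varepsilon_j$. Its eigenvector is $(\lambda-J_{j-1})^{-1}w_j$. The rational function $\langle\gamma,(\lambda-J_{j-1})^{-1}w_j\rangle$ has the expansion

$$\sum_{n\ge0}\langle J_{j-1}^n\gamma,w_j\rangle\,\lambda^{-n-1}$$

at infinity. It is not identically zero, because the vectors $J_{j-1}^n\gamma$ span $S_{j-1}$. So it does not vanish for small $\lambda\ne0$, which completes the induction.

Cyclicity persists if the remaining pairs are given small positive $v_r$. Changing $v_1$ adds to $J$ an operator with range in $\mathbb R\gamma$, and this does not change the span of the iterates of $\gamma$.

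(2) Write $J=J_0-v_1\gamma\langle\gamma,\cdot\,\rangle$. Then

$$\det(\lambda-J)=\chi_0(\lambda)+v_1\chi_1(\lambda),\qquad \chi_0=\det(\lambda-J_0),\qquad \frac{\chi_1}{\chi_0}=\langle\gamma,(\lambda-J_0)^{-1}\gamma\rangle ,$$

with $\chi_0,\chi_1\in K[\lambda]$. Since $\gamma$ is cyclic for the self-adjoint operator $J_0$, the quotient has $s$ distinct poles. Thus $\chi_0$ and $\chi_1$ are coprime, and $\chi_0+v_1\chi_1$ is irreducible in $K[\lambda,v_1]$. Gauss's lemma finishes the proof. ∎

The next proof combines this information at the equilibrium with information on a hyperplane where the controlled step stops.

**Theorem 3.** Assume (A). For generic detailed balanced $k$, the algebra $L$ is full at $x^*$.

*Proof.* Fullness is witnessed by a nonzero determinant formed from the 1-jets of finitely many brackets. Such a determinant is a rational function on $\Theta$, so one parameter value suffices. Take $(x^*,v)$ from Lemma 2(1). Let $K$ be generated by the coordinates of $x^*$ and the $v_r$ of the other pairs, and choose $v_1$ transcendental over $K$.

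Since $f(x^*)=0$,

$$((\operatorname{ad}f)^ng)(x^*)=(x^*)^{\alpha_1}(-J)^n\gamma , \tag{4}$$

so $L(x^*)=S$. For the rest of the proof we complexify $P$, $S$ and $L$, which does not affect fullness at $x^*$.

*Step 1: invariant subspaces.* The set $\Omega=\{x\in P:L(x)=S\}$ is the complement of a proper algebraic subset, so it is connected. By Lemma 1 it is invariant under the flows of the elements of $L$. The orbits in $\Omega$ are open, so $\Omega$ is a single orbit. By Lemma 1 again, the algebras $\mathfrak g_x$, $x\in\Omega$, are conjugate.

The operator $J\in\mathfrak g_{x^*}$ has simple eigenvalues. Hence $\mathfrak g_{x^*}$ has finitely many invariant subspaces, each spanned by eigenvectors of $J$. In a rational basis of $S$, the algebra $\mathfrak g_{x^*}$ is spanned by matrices over $K(v_1)$. The automorphisms of $\mathbb C$ fixing $K(v_1)$ therefore permute its minimal nonzero invariant subspaces. By Lemma 2(2) they act transitively on the eigenlines of $J$. Consequently, for each $x\in\Omega$, the space $S$ is the sum of the minimal invariant subspaces of $\mathfrak g_x$.

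*Step 2: a zero of $g$ in $\Omega$.* Let $A$ be a species consumed by step 1. Denote its concentration by $a$, and put $\gamma_A=\partial_\gamma a<0$ and $H=\{x\in P:a=0\}$.

A concentration vanishing on $H$ is a positive multiple of $a$, so it belongs to a species consumed by step 1. By Definition 2, $x^{\beta_1}$ does not vanish identically on $H$. On $H$, the function $f(a)$ is the sum of a polynomial over $K$ and of $v_1cx^{\beta_1}$, where $0\ne c\in K$. It is not identically zero, because $v_1$ is transcendental over $K$.

So $f$ is transversal to $H$ somewhere, and its trajectories through $H$ fill an open set. The complement of $\Omega$ is invariant and has no interior, so it cannot contain $H$. Fix $p\in H\cap\Omega$ such that

$$g=\mu\gamma,\qquad \mu=x^{\alpha_1}=a^\nu h,\qquad \nu\ge1,\qquad h(p)\ne0,$$

where $h$ is a polynomial.

*Step 3: $\mathfrak g_p$ is irreducible.* Suppose it is not. By Step 1, it has a proper invariant subspace $D_p$ not contained in $\ker da$. Transport $D_p$ by the successive flows of $s$ elements of $L$ that are independent at $p$. This gives a holomorphic distribution $D$ near $p$ such that $D_x$ is invariant under $\mathfrak g_x$.

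Pulling $D$ back to $x$ by the flow of $g$ gives a continuous family of $\mathfrak g_x$-invariant subspaces. There are only finitely many such subspaces, so the family is constant. Therefore every local section $Y$ of $D$ satisfies

$$[g,Y]=\mu\,\partial_\gamma Y-Y(\mu)\,\gamma\in D. \tag{5}$$

First take a section with $Y(a)=1$. Then $Y(\mu)=a^{\nu-1}(\nu h+aY(h))$. Dividing (5) by this function gives

$$\gamma-\frac{ah}{\nu h+aY(h)}\,\partial_\gamma Y\in D$$

off $H$, and by continuity also on $H$. So $\gamma\in D_x$ for $x\in H$ near $p$.

Next fix a complement $W$ of $D_p$ in $S$. Near $p$ write $\gamma=Y+w$, where $Y$ is a section of $D$ and $w$ takes values in $W$. We have just seen that $w=0$ on $H$. For this $Y$, the $W$-component of (5) gives

$$\mu\,\partial_\gamma w+Y(\mu)\,w=0 .$$

If $w\ne0$, then $w=a^ew_0$, where $e\ge1$ and $w_0$ is not identically zero on $H$. Divide the equation by $a^{\nu+e-1}$ and restrict it to $H$, where $Y(a)=\gamma_A$. We obtain $(e+\nu)h\gamma_Aw_0=0$ on $H$, which is impossible. Thus $w=0$. It follows that $\gamma$ lies in a proper $\mathfrak g_x$-invariant subspace for all $x$ in an open set.

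On the other hand, take $Y_1,\dots,Y_s\in L$ independent at $x^*$, and write $f=\sum c_iY_i$ with rational functions $c_i$. The operator

$$f'(x)-\sum_i c_i(x)Y_i'(x)$$

belongs to $\mathfrak g_x$, depends rationally on $x$, and equals $J$ at $x^*$. Hence $\gamma$ is cyclic for it outside a proper algebraic subset of $P$. This is a contradiction.

*Step 4: $\mathfrak g_p=\mathfrak{gl}(S)$.* Take $Y\in L$ with $Y(p)=\gamma$. The lowest Taylor term of $(\operatorname{ad}Y)^{\nu-1}g$ at $p$ is a nonzero multiple of $a\gamma$. So $\mathfrak g_p$ contains the rank one projection $\Pi=\gamma\otimes da/\gamma_A$. The conclusion is now an elementary case of the classification in [10], and we include the argument.

The eigenspaces of $\operatorname{ad}\Pi$ split $\mathfrak g_p$ into a block diagonal part and two parts $U\otimes da$ and $\gamma\otimes U'$. Here $U\subseteq\ker da$, and $U'$ consists of linear forms vanishing on $\gamma$. The subspaces $\mathbb C\gamma+U$ and $\{\xi\in\ker da:U'\xi=0\}$ are invariant. By Step 3 the first is $S$ and the second is zero.

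In a basis formed by $\gamma$ and a basis of $\ker da$, the algebra thus contains all matrix units of the first row and the first column. These generate $\mathfrak{gl}(S)$. By conjugacy, $\mathfrak g_{x^*}=\mathfrak{gl}(S)$. ∎

**Lemma 3.** Assume (A), and let $a$ and $H$ be as above. For generic detailed balanced $k$, the polynomials $Y(a)|_H$, $Y\in L$, span a space of dimension at least two.

*Proof.* For the parameters of the preceding proof, the complexification of $L$ is full at $p\in H$. Since $\dim H\ge1$, there are two brackets $Y$ whose polynomials $Y(a)|_H$ are linearly independent. They remain independent for generic parameters. ∎

### 4.2 The dimension of the Lie algebra

Call step $r$ **nonlinear** if $|\alpha_r|\ge2$ and the step changes a species of its reactant complex. A reversible pair that has a complex with two or more molecules contains a nonlinear step. Indeed, if $|\alpha_r|\ge2$ and $r$ changes none of its reactants, then $\beta_r\ge\alpha_r$ and $\bar r$ is nonlinear.

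For a polynomial $\varphi$ on $P$, let $\overline\varphi$ denote its part of highest degree, regarded as a form on $S$.

**Lemma 4.** Let $r$ be a nonlinear step, and let $F$ be the sum of $g_r$ and an affine field. If $\partial_{\gamma_r}\overline\varphi\ne0$, then the degree of $F^n(\varphi)$ tends to infinity with $n$.

*Proof.* The part of highest degree of $F(\varphi)$ is $\overline{x^{\alpha_r}}\,\partial_{\gamma_r}\overline\varphi$. Its degree is $\deg\varphi+|\alpha_r|-1>\deg\varphi$. The first factor has positive degree in the direction $\gamma_r$, so the product does too. Hence the argument can be repeated. ∎

**Theorem 4.** Assume (A), and let the reaction be nonlinear. Then $\dim L>s^2+2s$ for generic detailed balanced $k$.

*Proof.* Again one parameter value suffices. Put $C=s^2+2s$, and suppose that $\dim L\le C$ throughout $\Theta$.

Let $\mathcal F$ be the closure of the set of detailed balanced drifts in $\operatorname{span}\{g_r\}$. Linear dependence of $C+1$ given brackets is a closed condition, so

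$$\dim\operatorname{Lie}(F,g)\le C\quad\text{for all }F\in\mathcal F. \tag{6}$$

The set $\mathcal F$ contains every nonnegative combination of fields $g_r$ with linearly independent step vectors. To see this, give these steps and their reverses arbitrary positive coefficients. By Theorem 1, this smaller reaction satisfies (1) at some point of $P_+$. Give the other pairs small values $v_r$ at that point, and pass to the limit.

We contradict (6) in four cases.

*Case 1: $|\alpha_1|\ge2$.* Then step 1 is nonlinear. Since the reaction is connected and $s\ge2$, some step $q$ with $\gamma_q$ not parallel to $\gamma$ changes a species that step 1 also changes. After reversing $q$ if necessary, this species occurs in $\alpha_q$. Choose a linear form $\ell$ with $\ell(\gamma)=0$ and $\ell(\gamma_q)=1$. Then

$$\ell\big((\operatorname{ad}g)^ng_q\big)=g^n(x^{\alpha_q}).$$

These polynomials have unbounded degree by Lemma 4. This contradicts (6) for $F=g_q$.

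In the remaining cases $\alpha_1$ is a single molecule $A$, and $\gamma_A=-1$. Choose affine coordinates $(a,y)$ on $P$ with $y$ constant along $\gamma$, so that $g=-a\partial_a$. The fields $a^j\psi(y)\partial_a$ and $a^j\psi(y)\partial_{y_i}$ are eigenvectors of $\operatorname{ad}(a\partial_a)$. We call their eigenvalues, $j-1$ and $j$, their weights. A Lie algebra of polynomial fields that contains $g$ contains the weight components of its elements. The component of $Y$ of weight $-1$ is $Y(a)|_{a=0}\,\partial_a$.

*Case 2: a nonlinear step $r$ changes $A$, and $\gamma_r$ is not parallel to $\gamma$.* Choose $\ell$ with $\ell(\gamma_r)=0$ and $\ell(\gamma)=1$. Then $\ell((\operatorname{ad}g_r)^ng)=g_r^n(a)$, and Lemma 4 contradicts (6).

*Case 3: a nonlinear step $r$ has $\gamma_r$ parallel to $\gamma$.* Take detailed balanced drifts $f_n\to g_r$ for which Lemma 3 holds. By (6), each $\operatorname{Lie}(f_n,g)$ is spanned by brackets of length at most $C$. So these algebras lie in a fixed finite dimensional space of polynomial fields.

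Each of them contains a plane of fields of weight $-1$. Along a subsequence, the algebras and the planes converge in the corresponding Grassmannians. The limit $\mathcal L$ is a finite dimensional Lie algebra containing $g$, $g_r$ and a plane of fields $\psi(y)\partial_a$.

The component of $g_r$ of highest weight is $\kappa(y)a^e\partial_a$. Here $e\ge1$ is the number of reactant molecules whose species are changed by $r$, and $e+\deg\kappa=|\alpha_r|\ge2$.

Let $\psi\partial_a\ne0$ belong to the plane, and put $\theta=\kappa\psi^{e-1}$. Taking $e-1$ brackets with $\psi\partial_a$ shows that $\theta a\partial_a\in\mathcal L$. Moreover,

$$[\theta a\partial_a,\;\theta^n\psi\,\partial_a]=-\theta^{n+1}\psi\,\partial_a .$$

Since $\mathcal L$ is finite dimensional, $\theta$ is constant. Then $\kappa$ is constant, so $e\ge2$, and $\psi$ is constant too. This cannot hold for all elements of a plane.

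*Case 4: no nonlinear step changes $A$.* In the graph of Definition 1, take a shortest path from $A$ to a species changed by some nonlinear step $r$. Number its vertices $A=X_1,X_2,\dots,X_m$, where $m\ge2$. For $j<m$, only first order pairs change $X_j$. So the edges of the path come from pairs $X_j\rightleftharpoons X_{j+1}$.

Let $h_j$ be the field of the step $X_{j+1}\to X_j$, and put

$$F=g_r+\sum_{j=2}^{m-1}h_j .$$

Step $r$ changes none of $X_1,\dots,X_{m-1}$. Hence the step vectors of $h_1,\dots,h_{m-1},g_r$ are independent, and $F+\varepsilon h_1\in\mathcal F$ for $\varepsilon>0$.

Since $F(a)=0$, the component of $F+\varepsilon h_1$ of weight $-1$ is $\varepsilon x_2|_{a=0}\,\partial_a$. Combining it with $g$, we find that $Z=x_2\partial_a$ belongs to $\operatorname{Lie}(F+\varepsilon h_1,g)$. Thus $\dim\operatorname{Lie}(F+\varepsilon h_1,Z)\le C$, and letting $\varepsilon\to0$ gives $\dim\operatorname{Lie}(F,Z)\le C$.

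However, $((\operatorname{ad}F)^nZ)(a)=F^n(x_2)$. The affine function $F^{m-2}(x_2)$ is $x_m$ plus a linear combination of $x_2,\dots,x_{m-1}$. Its derivative along $\gamma_r$ is therefore $\gamma_{mr}\ne0$. By Lemma 4 the degrees of $F^n(x_2)$ are unbounded, which is a contradiction. ∎

### 4.3 The number of controllable batches

**Theorem 5.** Consider a nonlinear, reversible, connected reaction of rank $s\ge2$. Let the only input be the rate coefficient of a consuming step, and fix a positive reaction simplex $P_+$.

1. For generic detailed balanced $k$ and every $N$, the batches are controllable at every $N$-tuple of distinct points of $P_+$.
2. For generic $k$ and every $N$, the batches are controllable almost everywhere in $P_+^N$.

In both statements the excluded set of coefficients is independent of $N$.

*Proof.* (1) By Theorems 3 and 4, Theorem 2 applies at the equilibrium $x^*$ and gives a neighborhood $B$. By Theorem 1, the flow of $f$ takes any $N$ distinct points of $P_+$ to $N$ distinct points of $B$ in finite time. Apply Lemma 1 with $j=0$ to the fields induced on $P^N$ by $f$ and $L_0$. It carries the rank condition back to the initial tuple.

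(2) Fix the equilibrium $x^*$ of one coefficient vector for which Theorems 3 and 4 hold. Fullness at this point and the inequality $\dim L>s^2+2s$ are witnessed by two determinants, which are nonzero polynomials in $k$. If neither vanishes, Theorem 2 gives a controllable $N$-tuple for each $N$. Controllability at that tuple is witnessed by a polynomial on $P^N$, and this polynomial is nonzero almost everywhere. ∎

If all rate coefficients of such a reaction are inputs, the algebra generated by the control fields contains $L$ for every $k$. The conclusion of part 1 then holds without any genericity assumption.

**Theorem 6.** Assume (A), and let the reaction be first order. For generic $k$, and also for generic detailed balanced $k$, batches in $P_+$ are controllable if and only if their compositions are affinely independent. The largest number of controllable batches is therefore $s+1$.

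*Proof.* By Theorem 3 and the argument for Theorem 5(2), $L$ is full at some point. Its elements are affine, so it consists of all affine fields on $P$. The ideal $L_0$ contains $[L,L]$, which is the space of divergence free affine fields. It also contains $g=-a\partial_a$, whose divergence is $-1$. So $L_0=L$. Affine fields can take arbitrary values at given points exactly when the points are affinely independent. ∎

Definition 3 also makes sense for batches in different simplexes, with the fields regarded on $\mathbb R^M$. This case is easier, because the batches can have different linearizations.

**Theorem 7.** Assume (A), and let the reaction be nonlinear. For almost every $k$ and every $N$, the batches are controllable at almost every $N$-tuple of positive compositions in $\mathbb R^M$.

*Proof.* If $s=M$, this is Theorem 5. Otherwise it suffices to find, for each $N$, one $k$ and one controllable tuple, since the rank condition is witnessed by a polynomial in these data.

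Take $(x^*,v)$ from Lemma 2(1), and a vector $w\ne0$ with $w\cdot\gamma_r=0$ for all $r$. The points $x(t)$ with coordinates $x_m^*e^{tw_m}$ are detailed balanced equilibria for the same $k$. By (2), their Jacobians satisfy

$$\operatorname{tr}J(t)=-\frac12\sum_{r,m}\frac{v_r\gamma_{mr}^2}{x_m^*}\,e^{t(w\cdot\alpha_r-w_m)} .$$

If this function were constant, then $w_m=w\cdot\alpha_r$ whenever $r$ changes $X_m$. By connectedness all $w_m$ would be equal, and so $|\alpha_r|=1$ for all $r$. This is excluded by nonlinearity.

Hence we can choose small $t_1,\dots,t_N$ such that the operators $J(t_i)$ have distinct traces and $\gamma$ is cyclic for each of them. Now change $v_1$ slightly, so that it is transcendental over the field generated by the other $v_r$ and the coordinates of $x^*,x(t_1),\dots,x(t_N)$.

By Lemma 2, the characteristic polynomials of the $J(t_i)$ are irreducible over a common field. They are distinct and monic, so they are pairwise coprime. A vector whose $N$ components are nonzero multiples of $\gamma$ is therefore cyclic for $\bigoplus_iJ(t_i)$. By (4), the batches are controllable at $(x(t_1),\dots,x(t_N))$. ∎

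## 5 Examples

The first example of [7] is $X_1\to X_2$, $2X_2\to X_3$, controlled through the first step. One batch is controllable at every positive point. Two batches never are, since $\dot x_1=-ux_1$ keeps the ratio of their $X_1$ concentrations constant.

Now make both steps reversible:

$$X_1\underset{k_{-1}}{\overset{u}{\rightleftharpoons}}X_2,\qquad 2X_2\underset{k_{-2}}{\overset{k_2}{\rightleftharpoons}}X_3 .$$

On the simplex $x_1+x_2+2x_3=T$, put $a=x_1$, $y=x_3$, $\rho=T-2y$ and $\sigma=k_2\rho^2-k_{-2}y$. The equations become

$$\dot a=-ua+k_{-1}(\rho-a),\qquad \dot y=\sigma-2k_2a\rho+k_2a^2 .$$

Taking weight components, and using $[\sigma\partial_y,\rho\partial_a]=-2\sigma\partial_a$, we find that $L$ contains

$$a\partial_a,\quad \rho\partial_a,\quad \sigma\partial_a,\qquad \sigma\partial_y,\quad a\rho\,\partial_y,\quad a^2\partial_y .$$

For the triples $(a,\rho,\sigma)$ and $(\sigma,a\rho,a^2)$, the determinants with rows $(\varphi,\partial_a\varphi,\partial_y\varphi)$ are

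$$2k_2\rho^2+k_{-2}T\qquad\text{and}\qquad -k_{-2}a^2(T+2y).$$

So $L$ is full at every positive point. It is infinite dimensional, because $(\operatorname{ad}\sigma\partial_y)^n(\rho\partial_a)$ has degree $n+1$. All positive coefficients are detailed balanced here. By the proof of Theorem 5(1), any number of distinct batches in $P_+$ is controllable for **all** positive rate coefficients.

In general the word "generic" cannot be omitted, even if one batch is controllable everywhere. Consider

$$A\rightleftharpoons0,\qquad 2A\rightleftharpoons0,\qquad 2B\rightleftharpoons0,\qquad A+B\rightleftharpoons0 ,$$

with coefficients $1,\frac12,\frac12,1$, respectively, in both directions. These are detailed balanced. If the coefficient of $A\to0$ is the input, then

$$\dot a=3-ua-a(a+b),\qquad \dot b=2-b(a+b).$$

The $b$-component of $[g,f]$ is $ab$, so one batch is controllable at every positive point. However, $f$ and $g$ belong to the eight dimensional projective algebra, spanned by the affine fields and the radial quadratic fields. Five batches are therefore never controllable. By Theorem 5, a generic perturbation of the coefficients removes this bound.

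Finally, the assumption $s\ge2$ is needed. For $A+B\rightleftharpoons C$, the simplex is an interval and the fields have degree at most two. Thus $\dim L\le3$, and at most three batches are controllable.

## 6 Discussion

For reversible, connected reactions of rank at least two, controlled through a consuming step, the generic number of controllable batches in a simplex is either $s+1$ or unbounded. The deciding property is whether some complex contains two or more molecules. In the unbounded case, one positive input function can prescribe the $Ns$ independent final concentrations within an open set, from almost every initial tuple.

Reversibility enters in three ways. It makes the Jacobian self-adjoint under detailed balance, it lets the drift cross the hyperplane where the controlled step stops, and it passes a distant nonlinearity back to the input. The global convergence in Theorem 1 is used only in Theorem 5(1) and its consequences. Without it, that statement holds for tuples in the basin of attraction of the equilibrium.

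As in [7], controllability here means the rank condition. We do not claim that every target tuple can be reached with positive inputs, and we give no estimate of the size of the reachable set. The proof also does not cover control through a step that is not consuming, such as an inflow $0\to A$. It would be interesting to settle that case, and to determine how fast the reachable set shrinks as the number of batches grows.
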